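# On nonparametric confidence set estimation: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Juditsky and Lambert-Lacroix constructed an $L_2$ confidence ball for a regression function which keeps its level on a given Besov class and has diameter of optimal order on every embedded class. We give a short, self-contained proof of their theorem. Their loss estimate turns out to be accurate for all choices of wavelet thresholds at once. The identity which shows this also shows that minimizing the loss estimate yields an adaptive center. Dense and sparse classes are handled together, and no earlier result on estimation or testing is used.

**Key words:** Confidence balls, loss estimation, Besov classes, wavelet thresholding, hold-out selection

## 1 Introduction

Let a function $f$ on $[0,1]$ be observed through

$$y_i=f(i/N)+w_i,\qquad i=1,\dots,N, \tag{1}$$

where the $w_i$ are independent $\mathcal N(0,\sigma_w^2)$ variables and $\sigma_w>0$ is known. We are told that $f$ lies in a Besov class $\mathcal F^*=\mathcal F(s^*,p^*,q^*,L^*)$. The main result of Juditsky and Lambert-Lacroix [12, Theorem 1] provides an adaptive estimate of $f$, an estimate of its loss, and a confidence ball built from the two.

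The proof in [12] splits the error in the squared loss into four terms and bounds each in mean square. It refers to other papers for the adaptivity of the center, the case $p^*\ge2$, the discretization error and the core of the lower bounds.

The simplest later argument we know is that of Robins and van der Vaart [16]. It is developed for Sobolev classes and takes an adaptive center as given. Cai and Low [4] analyze a block thresholding center for $p^*\ge2$. For binary regression with $p^*=2$, Aronow and Lopatto [1] use three subsamples, to fit least squares estimates, select one and estimate its loss. These constructions do not cover $p^*<2$, where quadratic estimates of a squared norm can be suboptimal [3]. For that case we know of no proof other than the original one.

### 1.1 Problem statement

We use the notions of [12]. Write $\mathcal B(g,\tau)=\{h:\|h-g\|_2\le\tau/2\}$ and fix $0<\alpha<1$. Procedures may be randomized.

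**Definition 1 (Confidence ball)** *A random ball $\mathcal B(f_N,\tau_N)$ has level $1-\alpha$ on $\mathcal F^*$ if, for every $f\in\mathcal F^*$, it contains $f$ with $P_f$-probability at least $1-\alpha$.*

**Definition 2 (Adaptive in order confidence ball)** *Such a ball is adaptive in order, or minimax adaptive, if there are $C$ and $N_0$ such that*

$$\sup_{f\in\mathcal F}E_f\tau_N\le C\sup_{f\in\mathcal F}E_f\tau_N'$$

*for all $N\ge N_0$, all Besov classes $\mathcal F\subseteq\mathcal F^*$ and all balls $\mathcal B(f'_N,\tau_N')$ of level $1-\alpha$ on $\mathcal F^*$.*

### 1.2 Result summary

After passing to two independent copies of the noisy wavelet coefficients (Lemma 1), we need two facts.

1. Thresholding the first copy keeps few coordinates and discards little of the signal (Lemma 2).
2. The squared distance from the second copy to a candidate estimate is its squared loss, plus a Gaussian term, plus a chi-square term which is *the same for every candidate* (Lemma 3).

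Level-dependent hard thresholds produce only $\exp(O(\log^2N))$ candidates. The Gaussian terms therefore cost $O(\sigma_w\log N/\sqrt N)$, which is the remainder allowed in [12]. The chi-square term gives the testing rate in the estimation of the loss. It cancels when two candidates are compared, and this gives the adaptivity of the center. The lower bounds needed for Definition 2 come from one second moment computation.

The data splitting and the loss statistic are those of [12]. Thresholds proportional to $\sqrt{j-l}$ are due to Delyon and Juditsky [7], and the coordinatewise bounds of Lemma 2 are of the kind used in [8]. Selection on held-out data is classical [15]; see [14] and [5] for wavelet thresholds. Beran and Dümbgen [2] built confidence sets from a risk estimate which is uniformly accurate over linear estimators. The lower bound uses Ingster's method [10], with sparse alternatives as in [13]. Our contribution is the reduction of the theorem to the two facts above.

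## 2 Besov functional family

Let $(\psi_{jk})$ be an orthonormal basis of $L_2(0,1)$ consisting of $C^1$ functions. It has one element, the scaling function, at level $j=-1$, and $2^j$ elements at each level $j\ge0$. We assume that for some integer $A\ge1$:

- $\psi_{jk}$ vanishes outside a closed interval $I_{jk}$ of length at most $A2^{-j}$;
- each point lies in at most $A$ intervals of a given level;
- $\|\psi_{jk}\|_\infty\le A2^{j/2}$ and $\|\psi'_{jk}\|_\infty\le A2^{3j/2}$.

The compactly supported wavelets on the interval used in [12] have these properties (see [6]).

Let $\beta_{jk}=\int f\psi_{jk}$. For $0<p,q\le\infty$, the class $\mathcal F=\mathcal F(s,p,q,L)$ is defined by

$$|\beta_{-1,0}|+\Big\|\big(2^{j(s+1/2-1/p)}\|\beta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_{\ell_q}\le L .$$

As in [12, Theorem 1], all classes have $s>1/p$. The wavelet series then converges uniformly, and we identify $f$ with its sum. Put $r=\min(p,2)$ and $s'=s+1/2-1/r$, and write $r^*,s'_*$ for the values belonging to $\mathcal F^*$. By Hölder's inequality, $f\in\mathcal F$ implies

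$$\|\beta_{j\cdot}\|_2\le\|\beta_{j\cdot}\|_r\le L2^{-js'},\qquad j\ge0. \tag{2}$$

Set $\sigma^2=8\sigma_w^2/N$ and $\epsilon(N)=\sigma\log N$. Up to a factor of at most $\sqrt8$, the rates of estimation and testing in [12] are

$$\varphi_N(\mathcal F)=\sigma\Big(\frac L\sigma\Big)^{\frac1{2s+1}},\qquad \rho_N^*=\rho_N^\circ+L^*N^{-s^*}1_{p^*\ge2},\quad\text{where}\quad \rho_N^\circ=\sigma\Big(\frac{L^*}\sigma\Big)^{\frac1{4s^*+2-2/r^*}}.$$

Let $l_{\mathcal F}$ and $j^*$ be the least nonnegative integers for which

$$L\le\sigma2^{l_{\mathcal F}(s+1/2)},\qquad L^*\le\sigma2^{j^*(s^*+1/2-1/(2r^*))}. \tag{3}$$

Then

$$\varphi_N(\mathcal F)\le\sigma2^{l_{\mathcal F}/2}\le\sigma+2\varphi_N(\mathcal F),\qquad \rho_N^\circ\le\sigma2^{j^*/4}\le\sigma+2\rho_N^\circ. \tag{4}$$

We write $\|g\|_N^2=N^{-1}\sum_i g(i/N)^2$. For a vector $x$, $\|x\|$ is its Euclidean norm, and $x_S$ is $x$ with the coordinates outside $S$ set to zero.

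## 3 Lower bound for confidence set estimation

**Proposition 1** *There are $c=c(A,\alpha)>0$ and $N_0$ such that for all $N\ge N_0$, all Besov classes $\mathcal F\subseteq\mathcal F^*$ and all balls $\mathcal B(f_N,\tau_N)$ of level $1-\alpha$ on $\mathcal F^*$,*

$$\sup_{f\in\mathcal F}E_f\tau_N\ge c\,\big(\varphi_N(\mathcal F)+\rho_N^*\big).$$

This is used only to establish the optimality claim in part 3 of Theorem 1.

## 4 Adaptive in order confidence ball

Assume $N\ge4A^2$. Let $j_0$ be the largest integer with $2^{j_0}\le N/(4A^2)$, and let $V$ be the span of the levels $j\le j_0$. For $l\ge0$ put

$$t_j(l)=\kappa\sigma\sqrt{(j-l)_+},\qquad \kappa^2=8\log2 .$$

**Algorithm 1**

1. Fit the data (1) by least squares in $V$. Let $\tilde\theta$ be the vector of wavelet coefficients of the fit and $\Sigma$ its known covariance matrix. By Lemma 1 below, $\Sigma\le\sigma^2I/2$.

2. Draw $\eta\sim\mathcal N(0,\sigma^2I/2-\Sigma)$ and $\xi\sim\mathcal N(0,\sigma^2I/2)$, independently of each other and of the data. Set
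$$y'=\tilde\theta+\eta+\xi,\qquad y''=\tilde\theta+\eta-\xi .$$

3. Let $S=\{(j,k):|y'_{jk}|\ge t_j(j^*)\}$. Let $\mathcal T$ be the finite set of all vectors $b$ of the form
$$b_{jk}=y'_{jk}1_{|y'_{jk}|\ge\lambda_j},\qquad \lambda_j\ge t_j(j^*).$$
Choose $\widehat\beta\in\mathcal T$ to minimize $\|y''_S-b\|$. This can be done level by level, breaking ties in favor of the smaller support.

4. Output $\widehat f_N=\sum\widehat\beta_{jk}\psi_{jk}$ and
$$\widehat m_N=\big(\|y''_S-\widehat\beta\|^2-\sigma^2|S|\big)_+^{1/2},\qquad \widehat\tau_N=2\Big(\widehat m_N+\frac{C_1}{\sqrt\alpha}\Delta_N\Big),$$
where $\Delta_N=\rho_N^*+L^*N^{-s'_*}+\epsilon(N)$ and $C_1$ is the constant in (6).

**Theorem 1** *Let $\mathcal F=\mathcal F(s,p,q,L)\subseteq\mathcal F^*$, with $s>1/p$ and $s^*>1/p^*$, and let $m_N=\|\widehat f_N-f\|_2$. There are constants $C_0=C_0(A,s,p,s^*,p^*)$ and $C_1=C_1(A,s^*,p^*)$ such that:*

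1. *The center satisfies*
$$\sup_{f\in\mathcal F}\,[E_fm_N^2]^{1/2}\le R_N:=C_0\big(\varphi_N(\mathcal F)+LN^{-s'}+\epsilon(N)\big). \tag{5}$$

2. *The loss estimate satisfies*
$$\sup_{f\in\mathcal F(s^*,p^*,\infty,L^*)}[E_f(\widehat m_N-m_N)^2]^{1/2}\le C_1\Delta_N. \tag{6}$$

3. *The ball $\mathcal B(\widehat f_N,\widehat\tau_N)$ has level $1-\alpha$ on $\mathcal F^*$, is adaptive in order, and satisfies*
$$\sup_{f\in\mathcal F}E_f\widehat\tau_N\le2R_N+2\Big(1+\frac1{\sqrt\alpha}\Big)C_1\Delta_N. \tag{7}$$

**Comments:** These bounds imply the asymptotic ones of [12]. If $p\ge2$, then $LN^{-s'}=o(\varphi_N(\mathcal F))$. If $p<2$, then $s'>1/2$ and $LN^{-s'}=o(\epsilon(N))$. Similarly, $\Delta_N\le3\rho_N^*$ for large $N$. The rate in [12] has $\min(s,m)$ in place of $s$, where $m$ is the regularity of the wavelet; ours is at most that rate plus $\sigma$. The factor 2 in (7) converts radius to diameter and is omitted in [12, (22)].

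Algorithm 1 differs from that of [12] in the following respects.

- The proof in [12] takes $N$ dyadic and treats the sampled wavelets as orthonormal. In that case $\tilde\theta$ is the usual vector of empirical coefficients. Least squares removes the assumption. We also treat the scaling coefficient like the others.
- In the notation of [12], formula (12) there has $L^*/\sigma^2$ where the bound (41) there requires $L^*/\sigma$. Our (3) uses the latter.
- In [12] the thresholds are imported from [9] or [11], and for $p^*\ge2$ the levels above $j^*$ are dropped. Step 3 makes both devices unnecessary. Section 5.3 shows that the proof accommodates them as well.

## 5 Proof of Theorems

### 5.1 Proof of Proposition 1

In this subsection $c$ and $C$ depend only on $A$ and $\alpha$.

Fix a level $j\ge0$. If $2^j<2AN$, then

$$\|\psi_{jk}\|_N^2\le (A^22^j/N)(AN2^{-j}+1)\le3A^3 .$$

If $2^j\ge2AN$, discard the intervals $I_{jk}$ which contain a design point. There are at most $AN$ of them, and the remaining wavelets have $\|\psi_{jk}\|_N=0$. In both cases, greedy coloring from left to right divides the intervals into $A$ families of disjoint intervals. The largest family has an index set $K$ with $2^j/(2A)\le|K|\le2^j$.

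Given $a>0$ and $1\le n\le|K|$, take $n$ disjoint blocks in $K$, each of size $h=\lfloor|K|/n\rfloor$. Independently in each block, choose an index $k$ and a sign $e_k=\pm1$ uniformly. Set the other $e_k$ to zero. Let $\pi$ be the law of $f=a\sum_ke_k\psi_{jk}$. Such an $f$ has $L_2$ norm $t=a\sqrt n$ and Besov norm $an^{1/p}2^{j(s+1/2-1/p)}$.

Let $g=a\sum_k e'_k\psi_{jk}$ be an independent copy of $f$. For $0\le u_k\le u\le1$,

$$E\exp\Big(\sum_ku_ke_ke_k'\Big)\le\Big(1+\frac{\cosh u-1}h\Big)^n\le e^{nu^2/h}. \tag{8}$$

The likelihood ratios $Z_f=dP_f/dP_0$ satisfy

$$E_0Z_fZ_g=\exp\Big(\sum_kv_ke_ke'_k\Big),\qquad v_k=8a^2\|\psi_{jk}\|_N^2/\sigma^2 .$$

With $c_0=(384A^3)^{-1/2}$ we have $v:=\max_kv_k\le a^2/(16c_0^2\sigma^2)$.

Suppose that $v\le1/16$ and that $\pi$ is supported by $\mathcal F^*$. Write $B=\mathcal B(f_N,\tau_N)$. If $f,g\in B$ and $\tau_N\le t$, then $\|f-g\|_2\le t$, that is, $W:=\sum_ke_ke_k'\ge n/2$. By the Cauchy–Schwarz inequality and (8) with $u=1/8$,

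$$
\begin{aligned}
P_\pi(f\in B,\ \tau_N\le t)^2&=\Big(E_0\,1_{\tau_N\le t}\int_BZ_f\,d\pi(f)\Big)^2\\
&\le\iint e^{(W-n/2)/16}\,E_0Z_fZ_g\,d\pi(f)\,d\pi(g)\le e^{-n/64}.
\end{aligned}
$$

Since $P_\pi(f\in B)\ge1-\alpha$, for $n\ge n_0(\alpha)$ we obtain

$$P_\pi(\tau_N>t)\ge(1-\alpha)/2. \tag{9}$$

Cauchy–Schwarz and (8) also give $P_\pi(\tau_N>t)^2\le e^{nv^2/h}P_0(\tau_N>t)$. Hence $E_0\tau_N\ge ct$ if in addition $nv^2/h\le A$.

For large $N$ each choice below meets all these conditions. In the first two rows, membership in $\mathcal F^*$ follows from the minimality of $j^*$ in (3).

| case | $j$ | $n$ | $a$ | why $nv^2/h\le A$ | $t$ is at least |
|---|---|---|---|---|---|
| $p^*<2$ | $j^*-1$ | $\lfloor2^{j/2}\rfloor$ | $c_0\sigma$ | $n/h\le4A$ | $c\rho_N^\circ$ |
| $p^*\ge2$ | $j^*-1$ | $\lvert K\rvert$ | $c_0\sigma2^{-j/4}$ | $v\le2^{-j/2}$ | $c\rho_N^\circ$ |
| $p^*\ge2$ | $\lceil\log_2(2AN)\rceil$ | $\lvert K\rvert$ | $L^*2^{-j(s^*+1/2)}$ | $v=0$ | $cL^*(4AN)^{-s^*}$ |

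The last row is needed only for $s^*\le1/4$, since otherwise $L^*N^{-s^*}=o(\rho_N^\circ)$. Thus $E_0\tau_N\ge c\rho_N^*$, and $0\in\mathcal F$.

Finally take $j=l_{\mathcal F}-1$, $n=|K|$ and $a=c_0\sigma$. By the minimality of $l_{\mathcal F}$, the prior is supported by $\mathcal F$. So (9) and (4) give $\sup_{\mathcal F}E_f\tau_N\ge c\varphi_N(\mathcal F)$. This step is unavailable only if $l_{\mathcal F}=0$ or $|K|<n_0$. In those cases $\varphi_N(\mathcal F)\le C\sigma\le C\rho_N^*$ for large $N$, and the bound at $f=0$ suffices. ∎

### 5.2 Proof of Theorem 1

Let $\theta=E_f\tilde\theta$, extended by zero above level $j_0$, and let $\delta=\|\theta-\beta\|$. The first lemma only translates (1) into a sequence model.

**Lemma 1** *The least squares fit is unique and $\Sigma\le\sigma^2I/2$. The vectors $y'$ and $y''$ are independent, each with law $\mathcal N(\theta,\sigma^2I)$. If $f\in\mathcal F(s,p,\infty,L)$, then $\delta\le C(A,s,p)LN^{-s'}$.*

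**Proof:** A function $g_j$ in the span of level $j$ has $\|g_j'\|_2\le A^22^j\|g_j\|_2$, by the overlap and size conditions. So $g\in V$ has $\|g'\|_2\le2A^22^{j_0}\|g\|_2\le N\|g\|_2/2$. The step function equal to $g(i/N)$ on $((i-1)/N,i/N]$ has norm $\|g\|_N$ and lies within $\|g'\|_2/N$ of $g$. Therefore

$$\|g\|_2\le2\|g\|_N,\qquad g\in V .$$

The Gram matrix of the basis of $V$ for $\|\cdot\|_N$ is thus at least $I/4$. This gives uniqueness and $\Sigma\le(4\sigma_w^2/N)I=\sigma^2I/2$. The vectors $\tilde\theta+\eta$ and $\xi$ are independent Gaussians with the same covariance $\sigma^2I/2$, which proves the second claim.

Write $f_j=\sum_k\beta_{jk}\psi_{jk}$ and $R=\sum_{j>j_0}f_j$. Let $\Pi$ be the projection on $V$ which is orthogonal for $\|\cdot\|_N$. Then

$$\delta=\|R-\Pi R\|_2\le\|R\|_2+2\|R\|_N,$$

and $\|R\|_2\le CLN^{-s'}$ by (2). For $j>j_0$, each $I_{jk}$ contains at most $C$ design points, and the set $K_j$ of those $k$ for which it contains any has at most $AN$ elements. Hölder's inequality on $K_j$ gives

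$$\|f_j\|_N\le C\Big(\frac{2^j}N\sum_{k\in K_j}\beta_{jk}^2\Big)^{1/2}\le CLN^{1/r-1/p-1/2}\,2^{-j(s-1/p)}.$$

Summing over $j>j_0$ yields $\|R\|_N\le CLN^{-s'}$. ∎

In the rest of this subsection, $C$ depends only on $A$, $s^*$, $p^*$ and a positive lower bound for $rs'$. Put $\zeta=y'-\theta$ and $S_l=\{(j,k):|y'_{jk}|\ge t_j(l)\}$, so that $S=S_{j^*}$.

**Lemma 2** *Let $f\in\mathcal F(s,p,\infty,L)$, $l\ge0$ and $Q_l=\sigma^2(L2^{-ls'}/\sigma)^r+\delta^2$. Then*

$$E\|\theta_{S_l^c}\|^2\le CQ_l,\qquad E\big(\sigma^2|S_l|+\|\zeta_{S_l}\|^2\big)\le C(\sigma^22^l+Q_l).$$

**Proof:** The levels $j\le l$ lie in $S_l$. They contribute nothing to the first expectation and at most $4\sigma^22^l$ to the second.

Consider one coordinate at a level $j>l$, drop its indices, and write $t=t_j(l)\ge2\sigma$. If $|y'|<t$, then $|\theta|\le t+|\zeta|$, so

$$E\,\theta^21_{|y'|<t}\le\min(\theta^2,2t^2+2\sigma^2)\le3\min(\theta^2,t^2).$$

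If $|y'|\ge t$, then $|\theta|\ge t/4$ or $|\zeta|\ge3t/4$. Since $1_{|\zeta|\ge3t/4}\le2^{-9(j-l)/8}e^{\zeta^2/(4\sigma^2)}$, we get

$$E(\sigma^2+\zeta^2)1_{|y'|\ge t}\le8\min(\theta^2,t^2)+C\sigma^22^{-9(j-l)/8}.$$

Summed over the $2^j$ coordinates of every level $j>l$, the last term gives at most $C\sigma^22^l$. For the other terms use

$$\min(\theta^2,t^2)\le2|\beta|^rt^{2-r}+2(\theta-\beta)^2 .$$

By (2), the right side sums to at most

$$CL^r\sigma^{2-r}\sum_{j>l}(j-l)2^{-jrs'}+2\delta^2\le CQ_l .\qquad∎$$

By (3),

$$Q_{l_{\mathcal F}}\le\sigma^22^{l_{\mathcal F}}+\delta^2\quad\text{for }\mathcal F,\qquad Q_{j^*}\le\sigma^22^{j^*/2}+\delta^2\quad\text{for }\mathcal F^*. \tag{10}$$

**Lemma 3** *Let $y=\mu+\sigma z$, with $z$ standard Gaussian in $\mathbf R^n$. Let $\mathcal T\subset\mathbf R^n$ be a fixed set of $M$ points, and let $\widehat b$ be a point of $\mathcal T$ nearest to $y$. Put*

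$$d(b)=\|\mu-b\|,\qquad \widehat d(b)=(\|y-b\|^2-n\sigma^2)_+^{1/2}.$$

*There are random variables $G$ and $U$, with $EG^2\le4\log(2M)$ and $E|U|\le\sigma^2\sqrt{2n}$, such that for all $b\in\mathcal T$*

$$|\widehat d(b)-d(b)|\le2\sigma G+|U|^{1/2}, \tag{11}$$

$$d(\widehat b)\le d(b)+2\sigma G. \tag{12}$$

**Proof:** Let $U=\sigma^2(\|z\|^2-n)$, so that $EU^2=2n\sigma^4$. Let $g_b=\langle z,\mu-b\rangle/d(b)$, with $g_b=0$ if $b=\mu$, and let $G=\max_b|g_b|$. By Jensen's inequality, $e^{EG^2/4}\le\sum_bEe^{g_b^2/4}\le\sqrt2M$. Expanding the square gives

$$\|y-b\|^2-n\sigma^2=d(b)^2+2\sigma d(b)g_b+U. \tag{13}$$

The right side equals $x^2+u$, with $x=d(b)+\sigma g_b$ and $u=U-\sigma^2g_b^2$. Since $\big|(x^2+u)_+^{1/2}-|x|\big|\le|u|^{1/2}$, we obtain (11).

When (13) is compared at $\widehat b$ and at $b$, the term $U$ cancels. What remains is $d(\widehat b)^2-d(b)^2\le2\sigma G\,(d(\widehat b)+d(b))$, which gives (12). ∎

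We apply Lemma 3 conditionally on $y'$, in $\mathbf R^S$, with $y=y''_S$, $\mu=\theta_S$ and the set $\mathcal T$ of Algorithm 1. There are at most $\log_2N$ levels, and thresholding a level has at most $2^{j_0}+1\le N$ outcomes. Hence $M\le N^{\log_2N}$ and

$$\sigma^2EG^2\le C\epsilon(N)^2 .$$

**Proof of the bound (6).** We have $|m_N-d(\widehat\beta)|\le\|\beta-\theta_S\|\le\delta+\|\theta_{S^c}\|$. So (11) and Jensen's inequality give

$$E(\widehat m_N-m_N)^2\le C\Big(\epsilon(N)^2+\sigma^2(E|S|)^{1/2}+E\|\theta_{S^c}\|^2+\delta^2\Big).$$

Put $Q=\sigma^22^{j^*/2}+\delta^2\ge\sigma^2$. By Lemma 2 and (10),

$$E\|\theta_{S^c}\|^2\le CQ,\qquad \sigma^2(E|S|)^{1/2}\le C\sigma(\sigma^22^{j^*}+Q)^{1/2}\le CQ .$$

Finally $Q\le C\Delta_N^2$, by (4) and Lemma 1.

**Proof of the bound (5).** Let $f\in\mathcal F\cap\mathcal F^*$ and $l=\min(l_{\mathcal F},j^*)$. Since $l\le j^*$, the vector $b=y'_{S_l}$ belongs to $\mathcal T$. Use Lemma 2 and (10), for $\mathcal F$ if $l=l_{\mathcal F}$ and for $\mathcal F^*$ otherwise. In both cases

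$$E\|b-\theta\|^2=E\|\zeta_{S_l}\|^2+E\|\theta_{S_l^c}\|^2\le C(\sigma^22^{l_{\mathcal F}}+\delta^2). \tag{14}$$

Every $x\in\mathcal T$ has $\|x-\theta\|^2=d(x)^2+\|\theta_{S^c}\|^2$. Thus (12) implies $\|\widehat\beta-\theta\|\le\|b-\theta\|+2\sigma G$. With (4), this yields

$$[Em_N^2]^{1/2}\le C\big(\varphi_N(\mathcal F)+\delta+\epsilon(N)\big), \tag{15}$$

and Lemma 1 gives (5).

**Proof of part 3.** By (6) and Chebyshev's inequality, every $f\in\mathcal F^*$ satisfies

$$P_f(m_N>\widehat\tau_N/2)=P_f\big(m_N-\widehat m_N>C_1\Delta_N/\sqrt\alpha\big)\le\alpha .$$

Also $E\widehat m_N\le Em_N+C_1\Delta_N$, which proves (7).

For adaptivity, use (15) with $\delta\le CL^*N^{-s_*'}$. As soon as $\Delta_N\le3\rho_N^*$, we get

$$\sup_{f\in\mathcal F}E_f\widehat\tau_N\le\frac C{\sqrt\alpha}\big(\varphi_N(\mathcal F)+\rho_N^*\big),$$

which matches Proposition 1.

It remains to check that one $C$ serves all $\mathcal F\subseteq\mathcal F^*$. The inclusion forces $L\le L^*$ and $s\ge s^*$, as the functions $L\psi_{-1,0}$ and $L2^{-j(s+1/2)}\sum_k\psi_{jk}$ show. Hence $rs'\ge\min(2s^*,p/2)$, and $C$ is uniform over $p\ge p_1:=1/(2s^*+1)$.

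If $p<p_1$, then $\mathcal F$ lies in $\mathcal F_1=\mathcal F(s-1/p+1/p_1,\,p_1,\infty,L)$. The smoothness of $\mathcal F_1$ exceeds $2s^*+1$, so $\varphi_N(\mathcal F_1)\le\sigma+\rho_N^*$. We then use (15) for $f\in\mathcal F_1\cap\mathcal F^*$. ∎

### 5.3 The threshold choices of [12]

Theorem 1 is now proved. We add two remarks on the variants used in [12].

*Imported thresholds.* Inequality (11) holds for all $b\in\mathcal T$ simultaneously. Therefore (6) and the coverage remain valid for the thresholds $\max(\lambda_j^a,t_j(j^*))$, where the $\lambda_j^a$ are arbitrary measurable functions of the data. They need not be independent of $y''$.

Let $b^a$ be $y'$ thresholded at $\lambda^a$. Then $\widehat\beta=b^a_S$, and with $b$ as in (14),

$$\|\widehat\beta-\theta\|\le\|b^a-\theta\|+\|\theta_{S^c}\|\le\|b^a-\theta\|+\|b-\theta\| .$$

So the remaining assertions hold whenever $b^a$ is itself adaptive. This is the property which [12] takes from [9] and [11].

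*Truncation for $p^*\ge2$.* Let $S$ consist of the fitted levels $j\le j^*$ only, and let the candidates vanish outside $S$. Then $|S|\le2^{j^*+1}$, and (2) and (3) give

$$\|\theta_{S^c}\|\le\delta+C\min\big(\sigma2^{j^*/4},\,L2^{-j^*s'}\big).$$

The first entry of the minimum is all that the proof of (6) needs.

For (5), take $b=y'_{S_l\cap S}$, which adds at most $\|\theta_{S^c}\|$ to the error. A weighted geometric mean bounds the minimum by $\sigma(L/\sigma)^{1/(4s'+1)}$. The embedded classes considered in [12] for this case have $p\ge1$, and hence $2s'\ge s$. The minimum is then at most $\sigma+\varphi_N(\mathcal F)$, and (15) follows as before.
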